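\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Empirical Optimal Transport on Finite Spaces:\\ A Short Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sommerfeld, Schrieber, Zemel and Munk proved that the expected cost $W_p^p$
between a measure on a finite metric space and its empirical measure from $S$
samples is at most $\E_q/\sqrt S$, where $\E_q$ is an explicit sum involving
covering numbers. We give a short proof for every $p\ge1$, with the same constant.
No transport plan is constructed or analysed. Instead, a running maximum places
one function between the two Kantorovich potentials, and this function telescopes
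over the scales. The only fact about optimal transport that the proof uses is
linear programming duality. The error bounds for subsampling follow, several with
smaller constants.
\end{abstract}

\section{Introduction}

Optimal transport distances take the geometry of the ground space into account,
but evaluating one on $N$ points means solving a linear program in $N^2$
variables. \citet{SSZM} proposed to solve the program only for random samples of
size $S\ll N$. Their main theorem, Theorem~\ref{thm:main} below, bounds the
distance between a measure and its sample in terms of covering numbers. All their
error bounds rest on it.

The probability in this theorem is just the variance of a binomial variable. The
work lies in a deterministic \emph{multiscale inequality}, which bounds $W_p^p$ by
the differences in mass that two measures show on nested partitions. For $p=1$ it
can be obtained by telescoping a Lipschitz test function. For $p>1$ the proofs we
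know either build a transport plan level by level or use the structure of optimal
plans on a tree.

\subsection{Contribution}

We show that telescoping works for every $p$, once it is applied to the right
function. The resulting proof, given in full in Appendix~\ref{app:main},
\begin{enumerate}[a)]
\item obtains the multiscale inequality from one formula, \eqref{eq:h}, and three
  properties that can be read off from it;
\item needs no recursive coupling, no tree metric and no formula for transport on
  trees;
\item gives the original constant, for all values of the parameters;
\item bounds the second moment as well, so that the mean squared error of
  subsampling requires no concentration inequality.
\end{enumerate}

\section{Problem and Algorithm}

\paragraph{Wasserstein distance}
Let $(\X,d)$ be a metric space with $N$ points, $2\le N<\infty$, and diameter
$\Delta$. For $p\ge1$ and probability measures $r,s$ on $\X$,
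\[
  W_p^p(s,r)=\min_{w}\sum_{x,y\in\X}d(x,y)^p\,w_{x,y},
\]
where $w$ ranges over the couplings of the two measures. Write
$\langle f,r\rangle=\sum_x f(x)r_x$. By strong duality for this finite linear
program \citep[see also][Theorem~5.10]{Villani}, there are \emph{potentials}
$f,g\colon\X\to\RR$ such that
\begin{equation}\label{eq:dual}
  W_p^p(s,r)=\langle f,s\rangle-\langle g,r\rangle
  \qquad\text{and}\qquad
  f(y)-d(x,y)^p\le g(x)\quad\text{for all }x,y\in\X .
\end{equation}

\paragraph{Subsampling}
Let $\hat r_S$ denote the empirical measure of $S$ independent draws from $r$. The
algorithm of \citet{SSZM} generates $B$ copies $\hat r_{S,i}$ of $\hat r_S$ and
$B$ copies $\hat s_{S,i}$ of $\hat s_S$, all independent, and estimates $W_p(r,s)$
by
\[
  \hat W=\frac1B\sum_{i=1}^B W_p(\hat r_{S,i},\hat s_{S,i}).
\]

\section{Theoretical results}

Theorems \ref{thm:main}--\ref{thm:conc} carry the same numbers as their
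counterparts in \citet{SSZM}. For a random variable $Z$ we write
$\|Z\|_k=(E|Z|^k)^{1/k}$.

\paragraph{Related work}
Bounding the error of an empirical measure through nested partitions and binomial
variances goes back to \citet{Dudley}. For general $p$, versions of the multiscale
inequality appear in \citet{DSS}, \citet{BLG}, \citet{FG},
\citet[Proposition~1]{WB} and \citet[Lemma~5]{Fournier}. These proofs move mass one
level at a time and keep track of what has been matched and what remains.
\citet{Zighem} uses a recursion of this kind in Euclidean space, with convolutions
in place of partitions. \citet{SSZM} instead identify $\X$ with the leaves of a
metric tree and quote the exact formula of \citet[Lemma~3.1]{KloecknerU}. That
formula rests on the fact, derived from cyclical monotonicity, that an optimal plan
never crosses an edge in both directions.

The argument closest to ours is that of \citet[Section~2]{KloecknerR}, who
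decomposes a H\"older test function into piecewise constant layers. It covers the
costs $d^p$ with $p\le1$. \citet[Section~2.3]{WB} likewise note that Dudley's dual
technique is tied to Lipschitz test functions, and hence to $W_1$. We take the
partitions, the telescoping and the variance estimate from this literature. The
step we add is the running maximum \eqref{eq:h}, which removes the restriction on
$p$. It is a form of the classical $c$-transform (see Section~\ref{sec:disc}), but
we have not seen it used for this purpose.

\subsection{Expected absolute error}

Let $\mathcal N(\X,\delta)$ be the smallest size of a set $Q\subseteq\X$ such that
every point of $\X$ is at distance at most $\delta$ from $Q$.

\begin{thm}[\citealp{SSZM}]\label{thm:main}
For $p\ge1$, $q\ge2$ and an integer $l_{\max}\ge0$, put
\[
  \E_q=2^{p-1}q^{2p}\Delta^p\Bigg(q^{-(l_{\max}+1)p}\sqrt N+
  \sum_{l=0}^{l_{\max}}q^{-lp}\sqrt{\mathcal N(\X,q^{-l}\Delta)}\Bigg).
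\]
Then for every probability measure $r$ on $\X$ and every $S\ge1$,
\[
  E\big[W_p^p(\hat r_S,r)\big]\le\big\|W_p^p(\hat r_S,r)\big\|_2\le\E_q/\sqrt S .
\]
\end{thm}

\begin{rem}
The original statement bounds the expectation, for integer $q$. To reach the second
moment we apply Minkowski's inequality to the multiscale inequality, as
\citet{DFM} do for general moments.
\end{rem}

\begin{rem}[covering by arbitrary sets]
\citet[Remark~2]{SSZM} also allow covers by sets of diameter at most $2\delta$ in
place of balls of radius $\delta$, with an extra factor $2^p$. For this version,
let $Q_l$ in our proof contain one point from each set of a minimal such cover. All
distance bounds double, and nothing else changes.
\end{rem}

The next statement contains Theorems 2 and 5 of \citet{SSZM}. In the latter it
lowers the constant from $18$ to $4$.

\begin{thm}\label{thm:error}
For every $B\ge1$,
\[
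  \big\|\hat W-W_p(r,s)\big\|_{2p}\le 2\E_q^{1/p}S^{-1/(2p)} .
\]
In particular, the expected absolute error obeys the same bound, and the mean
squared error is at most $4\E_q^{2/p}S^{-1/p}$.
\end{thm}

\begin{proof}
By the triangle inequality for $W_p$,
\[
  |\hat W-W_p(r,s)|\le\frac1B\sum_{i=1}^B
  \big[W_p(\hat r_{S,i},r)+W_p(\hat s_{S,i},s)\big].
\]
By Theorem~\ref{thm:main}, each of the $2B$ distances on the right has
$L^{2p}$-norm at most $(\E_q/\sqrt S)^{1/p}$.
\end{proof}

\paragraph{Measures on Euclidean space}
Running the same proof on dyadic cubes makes the dependence on $N$ explicit.

\begin{thm}\label{thm:euclid}
Let $\X\subset\RR^D$ carry the Euclidean metric, and put $p'=D/2-p$. Then Theorems
\ref{thm:main}, \ref{thm:error} and \ref{thm:conc} hold with $\E_q$ replaced by
$\E_*=D^{p/2}2^{p-1}\Delta^p\,C_{D,p}(N)$, where
\[
  C_{D,p}(N)=
  \begin{cases}
    1/(1-2^{p'}) & \text{if } p'<0,\\
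    2+D^{-1}\log_2N & \text{if } p'=0,\\
    N^{p'/D}\,[2+1/(2^{p'}-1)] & \text{if } p'>0.
  \end{cases}
\]
\end{thm}

The corresponding constant in \citet[Theorem~3]{SSZM} is $4^p\E_*$. See
\citet{Fournier} for carefully optimised constants for general measures on $\RR^D$.

\subsection{Concentration bounds}

For completeness we also derive the deviation bound. The original has
$8\Delta^{2p}$ in the denominator of the exponent.

\begin{thm}\label{thm:conc}
For every $z\ge0$,
\[
  P\Big[|\hat W-W_p(r,s)|\ge z+2\E_q^{1/p}S^{-1/(2p)}\Big]
  \le2\exp\Big(-\frac{SBz^{2p}}{\Delta^{2p}}\Big).
\]
\end{thm}

\section{Discussion}\label{sec:disc}

When $p>1$, telescoping a potential itself gives the wrong power of the scale. On a
set of diameter $\delta$ a potential may vary by order $\delta$, whereas the theorem
calls for $\delta^p$. The remedy is the gap between the two potentials. For example,
$f(x)=x$ and $g(x)=x+1/4$ satisfy the constraint in \eqref{eq:dual} on the line with
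$p=2$. Both have slope one, but a staircase with steps of width $1/4$ fits between
them, and it contributes nothing at finer dyadic scales. Formula \eqref{eq:h}
produces such a staircase in general.

The function $h_L$ in \eqref{eq:h} is the $c$-transform of $f$ for the ultrametric
cost $c(x,y)=\min\{c_j:y\in A_j(x)\}$, although the proof does not use this. Nothing
is lost compared with the tree formula. The argument for (iii) below actually gives
$h_l-h_{l-1}\le c_{l-1}-c_l$, and with these weights the right side of
\eqref{eq:multi} is the exact transport cost for $c$ found by \citet{KloecknerU}.
Unlike the constructive proofs, ours does not exhibit a plan that achieves the
bound. The error analysis has no need of one.

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof strategy}
We divide $\X$ into nested cells and insert between the potentials a function that
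is a sum of small layers, each constant on the cells of one level. Only the sampling
errors of the cell masses then remain.

\paragraph{Building the cells}
Put $L=l_{\max}+1$ and $Q_L=\X$. For $0\le l<L$, let $Q_l$ be a set attaining
$\mathcal N(\X,q^{-l}\Delta)$, and fix a nearest-point map $\pi_l\colon\X\to Q_l$.
Define $T_L=\mathrm{id}$ and $T_l=\pi_l\circ T_{l+1}$. Let $\A_l$ be the partition of
$\X$ into the cells $A_l(x)=\{y:T_ly=T_lx\}$. Then $|\A_l|\le|Q_l|$, so
$\A_0=\{\X\}$, and each $\A_{l+1}$ refines $\A_l$. Since
$d(x,T_lx)\le\sum_{j\ge l}q^{-j}\Delta\le2q^{-l}\Delta$, we have
\begin{equation}\label{eq:cells}
  d(x,y)^p\le c_l\quad\text{for all }y\in A_l(x),
\end{equation}
where $c_l=(4q^{-l}\Delta)^p$ for $l<L$, and $c_L=0$.

\paragraph{A function between the potentials}
Fix the sample and take $f,g$ from \eqref{eq:dual} with $s=\hat r_S$. For
$0\le l\le L$ define
\begin{equation}\label{eq:h}
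  h_l(x)=\max\big\{f(y)-c_j:\ 0\le j\le l,\ y\in A_j(x)\big\}.
\end{equation}
These functions have three properties.
\begin{enumerate}[(i)]
\item $h_l$ is constant on each cell of $\A_l$, because $A_l(x)$ determines $A_j(x)$
  for $j\le l$. In particular $h_0$ is constant.
\item $f\le h_L\le g$. Indeed, $(j,y)=(L,x)$ contributes the term $f(x)$, and every
  term is at most $f(y)-d(x,y)^p\le g(x)$ by \eqref{eq:cells} and \eqref{eq:dual}.
\item $0\le h_l-h_{l-1}\le c_{l-1}$ for $l\ge1$. Indeed, passing from $l-1$ to $l$
  only adds the terms $f(y)-c_l$ with $y\in A_l(x)\subseteq A_{l-1}(x)$, and for
  such $y$ the term $f(y)-c_{l-1}$ was already present.
\end{enumerate}
The signed measure $\sigma=\hat r_S-r$ has total mass zero. Hence
$\langle h_0,\sigma\rangle=0$, and (ii) gives
\[
  W_p^p(\hat r_S,r)=\langle f,\hat r_S\rangle-\langle g,r\rangle
  \le\langle h_L,\sigma\rangle=\sum_{l=1}^L\langle h_l-h_{l-1},\sigma\rangle .
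\]
By (i) and (iii), the $l$-th summand is at most
$c_{l-1}\sum_{A\in\A_l}\sigma(A)_+$, where $t_+=\max(t,0)$. The numbers $\sigma(A)$
sum to zero, so
\begin{equation}\label{eq:multi}
  W_p^p(\hat r_S,r)\le\frac12\sum_{l=1}^Lc_{l-1}\sum_{A\in\A_l}|\sigma(A)| .
\end{equation}

\paragraph{Taking expectations}
The cells do not depend on the sample, so $S\hat r_S(A)$ is binomial and
$\|\sigma(A)\|_2\le\sqrt{r(A)/S}$. By Cauchy--Schwarz,
$\sum_{A\in\A_l}\sqrt{r(A)}\le\sqrt{|\A_l|}$. Taking $L^2$-norms in \eqref{eq:multi}
therefore yields
\begin{equation}\label{eq:final}
  \sqrt S\,\big\|W_p^p(\hat r_S,r)\big\|_2\le\frac12\sum_{l=1}^Lc_{l-1}\sqrt{|\A_l|}.
\end{equation}
The right side is at most $\E_q$, because $|\A_l|\le|Q_l|$ and, for $q\ge2$,
\[
  \tfrac12c_{l-1}=2^{p-1}(2q)^p\Delta^pq^{-lp}\le2^{p-1}q^{2p}\Delta^pq^{-lp}.
\]
Finally, the expectation is at most the $L^2$-norm.\qed

\subsection{Proof of Theorem~\ref{thm:euclid}}

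The derivation of \eqref{eq:final} used only that the partitions are nested, that
$\A_0=\{\X\}$, and that \eqref{eq:cells} holds with $c_L=0$. Enclose $\X$ in a cube
of side $\Delta$, and choose $L$ with $2^{L-1}\le N^{1/D}<2^L$. For $l<L$, let
$\A_l$ be the partition of $\X$ induced by the $2^{lD}$ dyadic subcubes, with points
on a dividing hyperplane assigned to its upper side. Let $\A_L$ consist of the
singletons. We may take $c_l=(\sqrt D\,2^{-l}\Delta)^p$ for $l<L$, so the right side
of \eqref{eq:final} is at most
\[
  D^{p/2}2^{p-1}\Delta^p\Big(2^{-Lp}\sqrt N+\sum_{l=1}^{L-1}2^{lp'}\Big).
\]
Here $2^{-Lp}\sqrt N\le N^{p'/D}$. The bracket is thus at most
$\sum_{l\ge0}2^{lp'}$ if $p'<0$, at most $L$ if $p'=0$, and at most
$N^{p'/D}[1+1/(1-2^{-p'})]$ if $p'>0$. In each case it is at most $C_{D,p}(N)$.

This proves Theorem~\ref{thm:main} with $\E_*$. The proofs of Theorems
\ref{thm:error} and \ref{thm:conc} use only that conclusion and the inequality
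$\E_q\ge\Delta^p$, which $\E_*$ also satisfies.\qed

\subsection{Proof of Theorem~\ref{thm:conc}}

Following \citet[Section~6]{WB}, we apply the inequality of \citet{McDiarmid} to
$p$-th powers of distances. It states that if $F$ is a function of $n$ independent
variables, and changing any one of them changes $F$ by at most $a$, then
$P[F\ge EF+t]\le\exp(-2t^2/(na^2))$ for $t\ge0$.

Write $W=W_p(r,s)$, $\varepsilon=2\E_q^{1/p}S^{-1/(2p)}$ and
$U_i=W_p^p(\hat r_{S,i},\hat s_{S,i})$, and put
\[
  F_1=\frac1B\sum_{i=1}^BU_i,\qquad F_2=\frac1B\sum_{i=1}^B(W^p-U_i)_+ .
\]
Since $t\mapsto t^{1/p}$ is increasing, concave and subadditive,
$\hat W\le F_1^{1/p}$ and $W-\hat W\le F_2^{1/p}$. Changing one of the $2SB$ sample
points relocates mass $1/S$, and so changes a single $U_i$ by at most $\Delta^p/S$.
Hence, outside an event of probability at most $2\exp(-SBz^{2p}/\Delta^{2p})$, we
have $F_k<EF_k+z^p$ for $k=1,2$, and therefore
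\[
  \hat W<(EF_1)^{1/p}+z,\qquad W-\hat W<(EF_2)^{1/p}+z .
\]

It remains to show that $(EF_1)^{1/p}\le W+\varepsilon$ and $EF_2\le\varepsilon^p$.
The first bound follows from Theorem~\ref{thm:error} with $B=1$ and Minkowski's
inequality. For the second, note that $EU_1\ge W^p$, because the expectation of an
optimal coupling of $\hat r_{S,1}$ and $\hat s_{S,1}$ is a coupling of $r$ and $s$.
McDiarmid's inequality for $-U_1$, together with $\E_q\ge\Delta^p$, then gives
\[
  EF_2\le\int_0^\infty P[EU_1-U_1\ge t]\,dt
  \le\int_0^\infty e^{-St^2/\Delta^{2p}}\,dt
  \le\frac{\Delta^p}{\sqrt S}\le\varepsilon^p .
\]
This completes the proof.\qed

\end{document}
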